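# Understanding the Minimum Excess Risk of Federated Learning: When Local Steps and Server Momentum Can Lower It

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning (FL) is usually run with several local steps, and often with server momentum. Existing upper bounds suggest that both lower the *minimum excess risk*, the best test error along a training trajectory. We ask whether they lower the risk itself, and answer this for Gaussian linear regression.

Suppose the clients are identically distributed and the server parameters satisfy $\eta_g\nu\le(1-\sqrt\beta)^2$. Whenever a federated iterate has excess risk below a fixed fraction of the noise variance, early-stopped centralized gradient descent matches it up to a universal constant. This holds for every covariance, for any number of clients, local steps and rounds, and for signal-to-noise ratios up to exponential in the sample size $n$. Both hypotheses are needed. Every server above the threshold gains a factor of order $n$ on some homogeneous problem, and plain FedAvg gains such a factor on a heterogeneous one.

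## 1 Introduction

A federated model typically under-fits early in training and may over-fit later. Zeng et al. (2024) propose to judge an algorithm by the lowest excess risk it reaches in between. They give an upper bound on this minimum in terms of model stability and gradient norms, and argue from it that local steps and server momentum improve generalization. They leave a systematic comparison of algorithms by this criterion to future work.

A smaller upper bound need not mean a smaller risk, since a faster algorithm might only reach the same minimum sooner. This raises the question: ***on a given problem, can local steps or server momentum reach a risk far below anything that gradient descent (GD) reaches at any stopping time?***

Instance-wise comparisons are known for centralized linear regression with bounded signal-to-noise ratio. GD dominates ridge regression (Wu et al. 2025), and principal component regression dominates monotone spectral filters (Kim et al. 2026). Those estimators apply a scalar function to the pooled Hessian. A federated iterate applies nonlinear functions to non-commuting local Hessians, averages them and repeats, so these results do not cover it.

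**Contributions.**

- For homogeneous Gaussian clients and a server that does not overshoot, local steps and momentum lower the minimum excess risk by at most a universal constant (Theorem 4).
- The overshoot threshold is exact. Crossing it, or allowing heterogeneous covariates, permits a gain of order $n$ (Theorem 5).
- The main tool is an inequality that ties how well a federated iterate fits one direction to how much it must fit all the others (Theorem 2).
- We give a risk bound for GD that remains sharp enough for the comparison at exponentially large signal-to-noise ratios (Theorem 3).

Appendix A reviews related work.

## 2 Problem Formulation

There are $N$ clients with $m$ samples each, and $n=Nm$. Client $i$ holds $Z_i\in\mathbb R^{m\times d}$ and $y_i=Z_ix^*+\xi_i$. Its objective is $f_i(x)=\|Z_ix-y_i\|^2/(2m)$, with Hessian $H_i=Z_i^\top Z_i/m$. The stacked design $Z$ has columns $z_1,\dots,z_d$, and $H=Z^\top Z/n$. The noise entries are i.i.d., independent of $Z$, with mean zero and variance $\sigma^2$.

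**Assumption 1 (Homogeneous clients).** The rows of $Z$ are i.i.d. $\mathcal N(0,\Sigma)$ with $\Sigma\succ0$.

All algorithms below commute with rotations, so we take $\Sigma=\operatorname{diag}(\lambda_1\ge\dots\ge\lambda_d)$.

**Algorithm.** We study Algorithm 1 of Zeng et al. (2024), started at $x^0=0$. In round $t$, each client runs GD from $x^t$ and reports its starting point minus its end point. The server averages the reports into $d^t$ and applies one of two rules:

- **(i) Server SGD:** $x^{t+1}=x^t-\eta_g^td^t$.
- **(ii) Server momentum:** $\mathbf m^t=\beta\mathbf m^{t-1}+\nu d^t$ and $x^{t+1}=x^t-\eta_g\mathbf m^t$, with $\mathbf m^{-1}=0$, $0\le\beta<1$ and $\eta_g,\nu>0$.

Let $\kappa=K\eta_l$ be the *local time* of $K$ steps of size $\eta_l$. Gaussian data have no deterministic smoothness constant, so we impose the usual step-size condition by subdividing steps when necessary.

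**Assumption 2 (Stable local steps).** Client $i$ takes $K_i=\max\{K,\lceil2\kappa\|H_i\|\rceil\}$ steps of size $\kappa/K_i$.

This changes nothing when $\eta_l\|H_i\|\le1/2$, and $\kappa$ is unrestricted. The matrix $W_i=(I-\kappa H_i/K_i)^{K_i}$ satisfies
$$e^{-2\kappa H_i}\preceq W_i\preceq(I+\kappa H_i)^{-1}.\tag{1}$$
The iterate is linear in the responses: $x^T=Ly$, where $L$ depends only on $Z$. Moreover,
$$R:=I-LZ=p_T(M),\qquad M:=I-\frac1N\sum_iW_i,$$
for a polynomial $p_T$ determined by the server rule.

**Definition 1 (Damped server).** A server is *damped* if, for every $T$, $p_T(s)=\prod_{t=1}^T(1-\alpha_ts)$ with all $\alpha_t\in[0,1]$. The $\alpha_t$ may depend on $T$.

Rule (i) is damped for every deterministic schedule in $[0,1]$. This includes FedAvg and global learning rate decay.

**Lemma 1.** Rule (ii) is damped if $\eta_g\nu\le(1-\sqrt\beta)^2$. Otherwise $p_T(1)<0$ for some $T$.

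**Excess risk.** With $F$ the population risk, put
$$\mathcal E(x)=2\,\mathbb E[F(x)-F(x^*)]=\mathbb E\|x-x^*\|_\Sigma^2,\qquad \mathcal E_{\min}=\inf_{T\ge0}\mathcal E(x^T).$$
Zeng et al. subtract the minimal empirical risk instead of $F(x^*)$, a shift that does not depend on the algorithm.

The baseline $x_{\rm GD}(u)$ is GD on the pooled data for time $u$, with steps chosen as in Assumption 2. It is the federated algorithm with one local step per round and no momentum. We write $\mathcal E_{\min}^{\rm GD}=\inf_{u\ge0}\mathcal E(x_{\rm GD}(u))$.

Unless stated otherwise, $c$, $C$ and the constants in $\lesssim$ are positive and universal.

## 3 Understanding the Limits of Local Steps and Momentum

We first bound the federated risk from below using the mean of $R$. We then constrain that mean, and finally choose a stopping time for GD that matches the lower bound.

### 3.1 Bounding Excess Risk Dynamics from Below

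Define
$$\rho_k=\mathbb ER_{kk},\qquad V=\sum_k(1-\rho_k)^2,\qquad B_j=\mathbb E\|Re_j\|_\Sigma^2,\qquad\mathcal V=\sigma^2\,\mathbb E\|\Sigma^{1/2}L\|_F^2.$$
Thus $\rho_k$ is the fraction of direction $k$ that is still unlearned on average.

**Theorem 1 (Risk lower bound).** Under Assumptions 1 and 2, for either server rule, $\mathcal E(x^T)=\sum_j(x_j^*)^2B_j+\mathcal V$, and
$$\mathcal V\ge\frac{\sigma^2V}n,\qquad B_j\ge\lambda_j\rho_j^2+\frac{\lambda_j}n\sum_{k:\lambda_k\ne\lambda_j}\lambda_k^2\Big(\frac{\rho_j-\rho_k}{\lambda_j-\lambda_k}\Big)^2.$$

*Sketch of proof.* The last sum measures signal that leaks from direction $j$ into other directions. It is a Cramér–Rao bound for the angle of a rotation of $\Sigma$. See Appendix B.

### 3.2 Fitting and Over-fitting Analysis

Put
$$D(u)=\sum_k\min\{1,u\lambda_k\}^2,\qquad S_1(\theta)=\frac1n\sum_{\lambda_k\le\theta}\lambda_k,\qquad S_2(\theta)=\frac1n\sum_{\lambda_k\le\theta}\lambda_k^2.$$

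**Theorem 2 (The cost of fitting one direction).** There is a universal $c_0\in(0,1/4]$ such that, under Assumptions 1 and 2 with a damped server,
$$\rho_j\le c_0\quad\Longrightarrow\quad D\Big(\frac{\log(1/\rho_j)}{\lambda_j}\Big)\lesssim V.$$

*Sketch of proof.* When the server has run for at most about $N$ effective rounds, independence reduces the claim to one client, where an exact identity applies. For longer runs, we bound $\log(1/\rho_j)$ by a log-determinant. It splits into a pooled part and a local part, and either part forces the other directions to be fitted. See Appendix C, Step 1.

**Remark.** Population gradient flow needs time $u=\log(1/\rho_j)/\lambda_j$ to shrink direction $j$ to $\rho_j$, and its value of $V$ is then of order $D(u)$. Theorem 2 says that damped FL is no more selective than this. A hard spectral cutoff violates the inequality, so monotonicity of $\rho$ alone would not imply it.

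**Theorem 3 (Risk of GD).** Under Assumption 1, let $n$ exceed a universal $n_0$. Let $u>0$ and $\ell=S_1(1/u)$ satisfy $D(u)\le n/16$ and $u\ell\le25$. Then $x_{\rm GD}(u)$ has $\mathcal V^{\rm GD}\lesssim\sigma^2D(u)/n$ and $B_j^{\rm GD}\lesssim\lambda_j$ for all $j$. If $u\lambda_j>1$, then also
$$B_j^{\rm GD}\lesssim\lambda_je^{-u\lambda_j/16}+\frac1{\lambda_j}\Big(\ell^2+\frac1n\sum_{\lambda_k<\lambda_j}\lambda_k^2e^{-u\lambda_k/16}\Big)+e^{-cn}\lambda_j.$$

**Remark.** The exponential weights in the sum remove leakage into directions that are already fitted. At large signal-to-noise ratios, that leakage could not be charged to the noise term. The proof is in Appendix C, Step 2.

### 3.3 Comparing Minimum Excess Risks

**Theorem 4 (No gain beyond a constant).** There are universal $c,C>0$ with the following property. Under Assumptions 1 and 2, if the server is damped and $\|x^*\|_\Sigma^2\le e^{cn}\sigma^2$, then
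$$\min\{\sigma^2,\ \mathcal E_{\min}^{\rm GD}\}\le C\,\mathcal E_{\min}.$$
In particular, $\mathcal E_{\min}^{\rm GD}\le C\mathcal E_{\min}$ if either $\mathcal E_{\min}<\sigma^2/C$ or $\|x^*\|_\Sigma^2\le\sigma^2$.

The constants do not depend on $\Sigma,d,N,m,K,\eta_l$ or the server parameters.

*Sketch of proof.* Stop GD at a constant multiple of the largest time appearing in Theorem 2. Theorems 1 and 3 can then be compared term by term. See Appendix C, Step 3.

**Theorem 5 (Damping and homogeneity are both needed).** The following problems have $\sigma^2=\|x^*\|_\Sigma^2=1$.

**(a)** Fix $N\ge1$ and any rule (ii) with $\eta_g\nu>(1-\sqrt\beta)^2$. For every $m$, there are a problem satisfying Assumption 1 and a local time $\kappa$ with
$$\mathcal E_{\min}\le C'/n,\qquad\mathcal E_{\min}^{\rm GD}\ge c'.$$
Here $c',C'>0$ depend only on $\eta_g\nu$, $\beta$ and $N$.

**(b)** For all $N$ and $m\ge4$, there are Gaussian clients with a common $x^*$ and covariances $\Sigma_i$, and a local time $\kappa$, such that one round of FedAvg gives
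$$\mathcal E(x^1)\le\frac5n+\frac1{N^2},\qquad\mathcal E_{\min}^{\rm GD}\ge\frac1{32}.$$
Here the risk is measured with $\Sigma=\frac1N\sum_i\Sigma_i$.

**Remark.** Theorem 1 gives $\mathcal E(x^T)\ge\frac12\min\{\|x^*\|_\Sigma^2,\sigma^2/n\}$ for every server, so the order $n$ in (a) is the largest possible. At unit signal-to-noise ratio and fixed $N$, the best possible gain therefore jumps from $\Theta(1)$ to $\Theta(n)$ at $\eta_g\nu=(1-\sqrt\beta)^2$. Part (b) gives a gain of order $n$ for fixed $m$.

## 4 Discussions

**Damped momentum is a learning rate schedule.** Below the threshold, every momentum iterate is exactly an iterate of rule (i) with rates in $[0,1]$. Such methods may save many communication rounds, but in the regime of Theorem 4 they do not improve the order of the best risk. Above the threshold, overshoot can cancel the shrinkage caused by many weak features. FedAvgM with $\eta_g=\nu=1$ is above the threshold for every $\beta>0$.

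**Heterogeneity can make local steps useful.** In Theorem 5(b), GD first fits high-variance features that are private to one client and carry no signal. With long local training, every client fits the shared feature, while averaging divides each private coefficient by $N$.

**Other variants.** Theorem 4 also holds with fresh uniform mini-batches at the same step sizes, and with fresh uniform client sampling. Given the data, the mean iterate follows the recursion above, so Jensen's inequality applies.

The federated lower bounds use only (1) and the fact that $W_i$ is a spectral function of $H_i$, chosen by a common rule. They therefore cover exact proximal updates $W_i=(I+\kappa H_i)^{-1}$, including FedProx and averaged local ridge regression.

## 5 Conclusion

For Gaussian linear regression, we determined when local steps and server momentum can substantially lower the minimum excess risk. In the regime of Theorem 4, an unbounded gain requires server overshoot or client heterogeneity. Each of the two can produce a gain of order $n$.

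## References

- Bhatia, R. 1997. *Matrix Analysis*. Springer.
- Charles, Z.; Konečný, J. 2021. Convergence and accuracy trade-offs in federated learning and meta-learning. *AISTATS*.
- Cheng, C. 2026. Dimension-free spectral laws and the risk of spectral filters. arXiv:2611.21254.
- Dobriban, E.; Sheng, Y. 2018. Distributed linear regression by averaging. arXiv:1810.00412.
- Dürre, A.; Vogel, D.; Fried, R. 2015. Spatial sign correlation. *J. Multivariate Analysis*.
- Evgeniou, T.; Pontil, M. 2004. Regularized multi-task learning. *KDD*.
- Halko, N.; Martinsson, P.-G.; Tropp, J. 2011. Finding structure with randomness. *SIAM Review*.
- Ju, P.; et al. 2024. Can we theoretically quantify the impacts of local updates on the generalization performance of federated learning? arXiv:2409.03863.
- Kim, J.; Fu, H.; Bartlett, P.; Lee, J.; Wu, J. 2026. Principal component regression dominates all monotone spectral filters for linear regression. arXiv:2609.39440.
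- Kobak, D.; Lomond, J.; Sanchez, B. 2020. The optimal ridge penalty for real-world high-dimensional data can be zero or negative due to the implicit ridge regularization. *JMLR*.
- Lecoiu, R.; Mukherjee, D.; Sur, P. 2026. Self-distillation is optimal among spectral shrinkage estimators. arXiv:2605.17778.
- Tsigler, A.; Bartlett, P. 2023. Benign overfitting in ridge regression. *JMLR*.
- Wu, J.; Bartlett, P.; Kakade, S.; Lee, J.; Yu, B. 2025. Risk comparisons in linear regression: implicit regularization dominates explicit regularization. arXiv:2509.17251.
- Zeng, D.; Wu, Z.; Liu, S.; Pan, Y.; Tang, X.; Xu, Z. 2024. Understanding generalization of federated learning: the trade-off between model stability and optimization. arXiv:2411.16303.
- Zhu, H.; Vardhan, H.; Mazumdar, A. 2024. Effectiveness of distributed gradient descent with local steps for overparameterized models. arXiv:2412.07971.

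---

# Appendices

Appendix A covers related work and limitations. Appendix B proves Theorem 1, and Appendix C proves Theorems 2–4. Appendix D proves Lemma 1 and Theorem 5(a), and Appendix E proves Theorem 5(b).

## A. Related Works & Limitations

**Instance-wise comparisons.** The closest work is Wu et al. (2025), whose notion of dominance we follow. Ridge regression is the one-client, one-round proximal case of our setting. Kim et al. (2026) give tight bounds for GD. Both papers make their comparisons at bounded signal-to-noise ratio, and Wu et al. allow sub-Gaussian designs. For Gaussian designs, Theorem 4 extends dominance to federated iterates and to exponentially large signal-to-noise ratios. Cheng (2026) gives dimension-free risk approximations for centralized spectral filters.

**Distributed regression.** Dobriban and Sheng (2018) quantify the efficiency lost by averaging least-squares estimators. Lecoiu et al. (2026) optimize local spectral shrinkage before aggregation. Ju et al. (2024) compute errors of FedAvg in a Gaussian linear model. Zhu et al. (2024) show that local GD converges to the centralized interpolator. We compare whole trajectories at finite sample size and arbitrary covariance.

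**Borrowed ideas.**

- The spectral form of local updates appears in Charles and Konečný (2021). The tridiagonal form of momentum polynomials is classical.
- Diagonalizing the bias by sign symmetry is standard (Tsigler and Bartlett 2023; Wu et al. 2025).
- The angular integral in Lemma 2 also underlies the bivariate spatial sign covariance formula (Dürre et al. 2015).
- The matrix $G$ in Step 1 is a multi-task kernel in the sense of Evgeniou and Pontil (2004).
- The series in Step 2 is the usual solution of a Sylvester equation (Bhatia 1997, Chapter VII).
- A spike with a flat tail is the standard example in which negative regularization helps (Kobak et al. 2020; Tsigler and Bartlett 2023). Wu et al. (2025) use it to separate GD from SGD.

**Limitations.** The results concern well-specified linear models, Gaussian designs, equal client sizes and deterministic stopping times. The constants are large, so constant-factor improvements of the kind seen in experiments are not excluded. The problem in Theorem 5(a) is tuned to the server parameters. We make no claim about neural networks.

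## B. Proof of the Risk Lower Bound

We have $x^T-x^*=-Rx^*+L\xi$. Also $R(ZO)=O^\top R(Z)O$ for every orthogonal $O$. Flipping the sign of a column preserves the law of $Z$, so $\mathbb ER$ and $\mathbb E[R\Sigma R]$ are diagonal. This gives the decomposition.

The $k$-th row $L_k$ of $L$ satisfies $L_kz_k=1-R_{kk}$. By Cauchy–Schwarz,
$$(1-\rho_k)^2\le\mathbb E\|L_k\|^2\,\mathbb E\|z_k\|^2.\tag{2}$$
Since $\mathbb E\|z_k\|^2=n\lambda_k$, summing gives $\mathcal V\ge\sigma^2V/n$.

Let $O_\phi$ rotate the $(j,k)$ plane by the angle $\phi$. Then $\mathbb ER(ZO_\phi)=O_\phi^\top\operatorname{diag}(\rho)O_\phi$, whose $(k,j)$ entry has derivative $\pm(\rho_j-\rho_k)$ at zero. The score of the law of $ZO_\phi$ at zero is $\pm(\lambda_j^{-1}-\lambda_k^{-1})z_j^\top z_k$, with variance $n(\lambda_j-\lambda_k)^2/(\lambda_j\lambda_k)$.

As $R$ is bounded, we may differentiate under the integral. Cauchy–Schwarz gives
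$$(\rho_j-\rho_k)^2\le\mathbb ER_{kj}^2\cdot\frac{n(\lambda_j-\lambda_k)^2}{\lambda_j\lambda_k}.$$
Insert this and $\mathbb ER_{jj}^2\ge\rho_j^2$ into $B_j=\sum_k\lambda_k\mathbb ER_{kj}^2$. ∎

## C. Comparison with Gradient Descent

### Auxiliary Lemmas

**Lemma 2 (Two coordinates share one effective ridge).** Let $Y$ have independent columns $Y_k\sim\mathcal N(0,\lambda_kI)$, let $r>0$, and let $Q=(I+rY^\top Y)^{-1}$. For $j\ne k$, there are a $\sigma$-field $\mathcal F\subset\sigma(Y)$ and an $\mathcal F$-measurable $\omega\ge0$ with
$$\mathbb E[Q_{jj}|\mathcal F]=\frac1{1+\lambda_j\omega},\qquad\mathbb E[Q_{kk}|\mathcal F]=\frac1{1+\lambda_k\omega},\qquad\mathbb E\Big[\log\frac1{Q_{jj}}\Big|\mathcal F\Big]\le2\lambda_j\omega.$$
Consequently, with $q_k=\mathbb EQ_{kk}$ and $o_k=1/q_k-1$,
$$o_k\ge o_j\min\{1,\lambda_k/\lambda_j\}.\tag{3}$$

*Proof.* Let $U=[Y_j/\sqrt{\lambda_j},\,Y_k/\sqrt{\lambda_k}]$, let $Y_0$ collect the other columns, and put $\Gamma=U^\top(r^{-1}I+Y_0Y_0^\top)^{-1}U$. By Schur complementation, the $\{j,k\}$ block of $Q$ is $(I+\Lambda^{1/2}\Gamma\Lambda^{1/2})^{-1}$, where $\Lambda=\operatorname{diag}(\lambda_j,\lambda_k)$.

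Let $\mathcal F$ be generated by the eigenvalues $g_1\ge g_2$ of $\Gamma$. The law of $\Gamma$ is rotation invariant, so given $\mathcal F$ its eigenbasis has a uniform angle $\phi$. With $a_l=\sqrt{1+\lambda_jg_l}$ and $b_l=\sqrt{1+\lambda_kg_l}$,
$$Q_{jj}=\frac{b_2^2\cos^2\phi+b_1^2\sin^2\phi}{a_1^2b_2^2\cos^2\phi+a_2^2b_1^2\sin^2\phi}.$$
For $a,b>0$ we have the elementary integrals
$$\mathbb E\frac{\cos^2\phi}{a^2\cos^2\phi+b^2\sin^2\phi}=\frac1{a(a+b)},\qquad\mathbb E\log(a^2\cos^2\phi+b^2\sin^2\phi)=2\log\frac{a+b}2.$$
The first gives
$$\frac1{\mathbb E[Q_{jj}|\mathcal F]}=\frac{a_1b_2+a_2b_1}{b_2/a_1+b_1/a_2}=1+\lambda_j\omega,\qquad\omega=\frac{g_1a_2b_2+g_2a_1b_1}{a_1b_1+a_2b_2}.$$
This $\omega$ is symmetric in $j$ and $k$, which proves both identities. The second integral and $a_l\ge1$ give
$$\mathbb E\Big[\log\frac1{Q_{jj}}\Big|\mathcal F\Big]=2\log\frac{a_1b_2+a_2b_1}{b_1+b_2}\le2\log(1+\lambda_j\omega).$$

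If $\lambda_k\ge\lambda_j$, then (3) is immediate. Otherwise put $\varrho=\lambda_j/\lambda_k>1$. The map $q\mapsto q/(\varrho-(\varrho-1)q)$ is convex on $[0,1]$ and sends $(1+\lambda_k\omega)^{-1}$ to $(1+\lambda_j\omega)^{-1}$. Jensen's inequality gives $q_j\ge1/(1+\varrho o_k)$, which is (3). ∎

**Lemma 3 (Unavoidable shrinkage).** For a damped server, and in particular for GD, if $\rho_j<1$ and $\theta\le\lambda_j$, then
$$S_1(\theta)^2\le2S_2(\theta)+\Big(\frac{\lambda_j\rho_j}{1-\rho_j}\Big)^2.$$

*Proof.* Apply (3) with $Y=Z$, and put $a=\lambda_j/o_j$. For $\lambda_k\le\theta$ this gives $1-q_k\ge\lambda_k/(\lambda_k+a)$. Also $\sum_k(1-q_k)=\mathbb E\operatorname{tr}(I-Q)\le n$. By Cauchy–Schwarz,
$$(nS_1)^2\le n\sum_{\lambda_k\le\theta}\lambda_k(\lambda_k+a)=n^2(S_2+aS_1).$$
Hence $S_1^2\le2S_2+a^2$.

As $r\to\infty$, $Q$ tends to the projector $\Pi$ onto $\ker Z$. The matrix $M$ vanishes on $\ker Z$, $p_T(0)=1$, and $p_T\ge0$ on $[0,1]$. Thus $R\succeq\Pi$ and $\lim q_j\le\rho_j$. ∎

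### Step 1: Proof of Theorem 2

Fix $j$ with $\rho_j\le c_0$. Note that $\rho_j>0$, because $M\prec I$. Put $\Lambda=\log(1/\rho_j)\ge1$, $u=\Lambda/\lambda_j$ and $\tau=2\sum_t\alpha_t$. Since $p_T\ge1-\tau/2$ on $[0,1]$, we have $\tau\ge1$. With $\psi(s)=s/(1+s)$,
$$p_T(s)\ge(1-s)^\tau,\qquad1-p_T(s)\ge\tfrac12\psi(\tau s)\qquad(0\le s\le1).\tag{4}$$

Let $Q_i=(I+\kappa H_i)^{-1}$, and let $q_k,o_k$ refer to $Q_1$. By (1), $\widetilde M:=\frac1N\sum_i(I-Q_i)\preceq M$. As $\psi$ is operator monotone,
$$\pi_k:=\mathbb E\,\psi(\tau\widetilde M)_{kk}\le2(1-\rho_k),\qquad\text{so}\qquad\sum_k\pi_k^2\le4V.\tag{5}$$

The $Q_i$ are i.i.d. with diagonal mean, so $\mathbb E(\widetilde M^2)_{kk}\le(1-q_k)^2+(1-q_k)/N$. Put $\tau'=\min\{\tau,N\}$. Cauchy–Schwarz gives
$$(\tau'(1-q_k))^2\le\mathbb E\,\psi(\tau'\widetilde M)_{kk}\cdot\mathbb E(\tau'\widetilde M+\tau'^2\widetilde M^2)_{kk}.$$
Therefore
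$$\pi_k\ge\tfrac12\psi\big(\tau'(1-q_k)\big).\tag{6}$$
Since $V\ge9/16$, the term $k=j$ of $D(u)$ is at most $2V$ and can be ignored.

**Short runs: $\tau\le N$.** The function $g(q)=e^{2-2/q}$ is convex on $(0,1]$, and $W_1\succeq g(Q_1)$ by (1). By (4) and Jensen's inequality,
$$\rho_j\ge\big(\mathbb E(W_1)_{jj}\big)^\tau\ge g(q_j)^\tau=e^{-2\tau o_j}.$$
So $\tau o_j\ge\Lambda/2$. Now (6), $1-q_k=\psi(o_k)$, $\tau\ge1$ and (3) give
$$\pi_k\gtrsim\min\{1,\tau o_k\}\gtrsim\min\{1,u\lambda_k\}.$$
The theorem follows from (5).

**Long runs: $\tau>N$.** Put $\gamma=N/\tau<1$. For $z\in\mathbb R^n$, let $\Delta(z)$ be the block-diagonal part of $zz^\top$, with one block per client. Define
$$G_{\rm loc}=\frac m\kappa I+\sum_k\Delta(z_k),\qquad G=ZZ^\top+\gamma G_{\rm loc}=\frac{\gamma m}\kappa I+\sum_k\big(z_kz_k^\top+\gamma\Delta(z_k)\big).$$
Then $\tau\widetilde M=Z^\top(\gamma G_{\rm loc})^{-1}Z$, so Woodbury's identity gives $\pi_k=\mathbb E\,z_k^\top G^{-1}z_k$. Let
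$$G'=G-z_jz_j^\top,\qquad G_-=G'-\gamma\Delta(z_j).$$
The matrix $G_-$ is independent of $z_j$.

**Lemma 4.** For every $Z$, $R_{jj}\ge e^{-C_1(1+\chi)}$, where $\chi=z_j^\top G_-^{-1}z_j$ and $C_1\ge1$ is universal.

*Proof.* Let $a=G_-^{-1}z_j$, with client blocks $a_i$. Let $\bar Z$ be $Z$ with column $j$ set to zero. Define
$$v=e_j-\bar Z^\top a,\qquad v_i=v-\gamma\bar Z_i^\top a_i.$$
All these vectors have $j$-th coordinate $1$, and $Z_iv_i=(\gamma m/\kappa)a_i$. Expanding $\chi=a^\top G_-a$ gives
$$\chi=\|v\|^2-1+\tau\delta,\qquad\delta:=\frac1N\sum_i\big(\|v_i-v\|^2+\kappa v_i^\top H_iv_i\big).$$
Since $I-W_i\preceq I$ and $I-W_i\preceq2\kappa H_i$, we have $v^\top Mv\le4\delta$. Put $w=1+4\chi$ and $g=w/\tau$. Then
$$v^\top(I+\tau M)v\le w,\qquad\delta\le g/4.\tag{7}$$
Let $\mu$ be the spectral measure of $M$ at $e_j$, and let $\varepsilon=1-M_{jj}$. By (4), $R_{jj}\ge\int(1-s)^\tau d\mu$.

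*Case 1: $g\le1/4$.* By (7) and Cauchy–Schwarz, $\int(1+\tau s)^{-1}d\mu\ge1/w$. Thus $\mu([0,2g])\ge1/(2w)$, and $R_{jj}\ge e^{-4w}/(2w)$.

*Case 2: $\varepsilon\ge e^{-64g}$.* Jensen's inequality gives $R_{jj}\ge\varepsilon^\tau\ge e^{-64w}$.

*Case 3: $g>1/4$ and $\varepsilon<e^{-64g}$.* Write
$$1=\langle(I-M)e_j,v\rangle+\frac1N\sum_i\langle W_ie_j,v_i-v\rangle+\frac1N\sum_i\langle(I-W_i)e_j,v_i\rangle.$$
The second term is at most $\sqrt{\varepsilon\delta}\le1/4$. For the third, split the spectrum of $\kappa H_i$ at $16g$ and use (1) to get
$$(I-W_i)^2(\kappa H_i)^+\preceq\frac I{16g}+2e^{32g}W_i.$$
The vector $(I-W_i)e_j$ lies in the range of $H_i$. So by Cauchy–Schwarz, the square of the third term is at most
$$\delta\Big(\frac1{16g}+2e^{32g}\varepsilon\Big)\le\frac1{64}+\frac g2e^{-32g}\le\frac1{16}.$$
The first term is therefore at least $1/2$, and (7) gives
$$\frac14\le w\int\frac{(1-s)^2}{1+\tau s}\,d\mu\le w\,\mu([0,\tfrac12])+2g\varepsilon.$$
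Hence $\mu([0,\frac12])\ge1/(8w)$. As $\tau<4w$, we obtain $R_{jj}\ge2^{-4w}/(8w)$. ∎

Put $\mathcal L=\log\det(I+\lambda_jG_-^{-1})$. Integrating Lemma 4 over $z_j$,
$$e^{-\Lambda}\ge e^{-C_1}\,\mathbb E\det(I+2C_1\lambda_jG_-^{-1})^{-1/2}\ge e^{-C_1}\,\mathbb Ee^{-C_1\mathcal L}.$$
Choose $c_0=e^{-2(C_1+1)}$, and put $\Lambda'=\Lambda/(4C_1)$. Markov's inequality gives $\mathbb P(\mathcal L\ge2\Lambda')\ge1/2$.

Since $G_-\preceq G'$,
$$\mathcal L\le\log\det(I+\lambda_jG'^{-1})+\log\frac{\det G'}{\det G_-}.$$
For $Y\succeq0$, the ratio $\det(X+Y)/\det X$ decreases in $X\succ0$. Also $G_-\succeq\gamma(G_{\rm loc}-\Delta(z_j))$. So the last ratio is at most $\det G_{\rm loc}/\det(G_{\rm loc}-\Delta(z_j))=\prod_i1/(Q_i)_{jj}$. Thus
$$\mathcal L\le\lambda_j\operatorname{tr}G'^{-1}+\sum_i\log\frac1{(Q_i)_{jj}}.$$
One of these two terms is at least $\Lambda'$ with probability at least $1/4$.

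*The local term is large.* Fix $k\ne j$. Apply Lemma 2 to each client, and let $\Omega=\sum_i\omega_i$. By the conditional Markov inequality, the event that the local term is at least $\Lambda'$ while $\Omega<\Lambda'/(16\lambda_j)$ has probability at most $1/8$. So $\mathbb P(\Omega\ge\Lambda'/(16\lambda_j))\ge1/8$. As $\psi$ is subadditive,
$$N(1-q_k)=\mathbb E\sum_i\psi(\lambda_k\omega_i)\ge\mathbb E\,\psi(\lambda_k\Omega)\gtrsim\min\{1,u\lambda_k\}.$$
Now (6) and (5) prove the theorem.

*The pooled term is large.* For $k\ne j$, put $\pi_k'=\mathbb E\,z_k^\top G'^{-1}z_k\ge\pi_k$. Let
$$E=(G'-z_kz_k^\top-\gamma\Delta(z_k))^{-1},\qquad h=\lambda_k\operatorname{tr}E\ge\lambda_k\operatorname{tr}G'^{-1}.$$
The matrix $E$ is independent of $z_k$. Let $I_i$ project onto client $i$'s block. Gaussian fourth moments give
$$\mathbb E_{z_k}(z_k^\top Ez_k)^2\le3h^2,\qquad\sum_i\mathbb E_{z_k}(z_k^\top I_iEz_k)^2\le\lambda_k^2\big((\operatorname{tr}E)^2+2\|E\|_F^2\big)\le3h^2.$$
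Use $z_k^\top G'^{-1}z_k\ge2v^\top z_k-v^\top G'v$ with $v=Ez_k/(1+6h)$. Since $\gamma<1$,
$$\pi_k'\ge\mathbb E\frac h{1+6h}\gtrsim\min\{1,u\lambda_k\}.$$
Finally, $\sum_{k\ne j}z_kz_k^\top\preceq G'$ implies
$$\sum_{k\ne j}(\pi_k'-\pi_k)\le\mathbb E\operatorname{tr}\big(G'(G'^{-1}-G^{-1})\big)=\pi_j\le1.$$
Hence $\sum_{k\ne j}\pi_k'^2\le8V+2\lesssim V$. This proves Theorem 2. ∎

### Step 2: Proof of Theorem 3

We use two facts about a standard Gaussian $n\times k$ matrix $X$ (Halko et al. 2011, Propositions A.3 and 10.1). For $2\le k\le n$, $q=n-k+1$ and $t>0$,
$$\mathbb P(\|X^+\|\ge t)\le\Big(\frac{e\sqrt n}{qt}\Big)^q.\tag{8}$$
For any $k$ and $S\succeq0$, $\mathbb E\|XS^{1/2}\|\le\sqrt{n\|S\|}+\sqrt{\operatorname{tr}S}$.

**Comparing $\Sigma$ with $H$.** At most $D(u)\le n/16$ eigenvalues exceed $1/u$. Their indices lie in $\mathcal I=\{1,\dots,\min(d,\lfloor n/8\rfloor)\}$. For $k\notin\mathcal I$, at least $n/16$ eigenvalues lie in $[\lambda_k,1/u]$, so $\lambda_k\le16\ell$.

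Let $\zeta_1$ be the least number with $\Sigma_{\mathcal{II}}\preceq\zeta_1H_{\mathcal{II}}$. Let $\zeta_2=\|Z_{\mathcal I^c}\|^2/(n\ell)$, or zero if $\mathcal I^c$ is empty. The two facts and Gaussian concentration give
$$\mathbb P(\zeta_1\ge t)\le(3.2/\sqrt t)^{7n/8}\quad(t\ge16),\qquad\mathbb P(\sqrt{\zeta_2}\ge5+t)\le e^{-nt^2/32}\quad(t\ge0).$$
If $|\mathcal I|=1$, append a column before using (8). For any $v$,
$$\|v\|_\Sigma^2\le\frac{\zeta_1}n\|Zv-Z_{\mathcal I^c}v_{\mathcal I^c}\|^2+16\ell\|v\|^2.$$
So, with $\Xi=2\zeta_1(1+\zeta_2)+16$,
$$\Sigma\preceq\Xi(H+\ell I)\preceq25\,\Xi(H+I/u).\tag{9}$$
For $n\ge n_0$ we have $\mathbb E\Xi^4\lesssim1$. The event $\mathcal A=\{\zeta_1\le16,\ \zeta_2\le36\}$ has probability at least $1-2e^{-cn}$.

**Noise term and crude bias bound.** Here $R$ is a function of $H$ with $e^{-2uH}\preceq R\preceq e^{-uH}$. Thus $(I-R)^2H^+$ is bounded above by both $4u^2H$ and $3(H+I/u)^{-1}$. We have
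$$\mathcal V^{\rm GD}=\frac{\sigma^2}n\sum_k\lambda_k\,\mathbb E\big((I-R)^2H^+\big)_{kk}.$$
Use the first bound when $u\lambda_k\le1$, and the second together with (9) otherwise. This gives $\mathcal V^{\rm GD}\lesssim\sigma^2D(u)/n$.

By (9) again,
$$\|Re_j\|_\Sigma^2\le2\lambda_j+2\|(I-R)e_j\|_\Sigma^2\le2\lambda_j+150\,\Xi H_{jj}.$$
So $B_j^{\rm GD}\lesssim\lambda_j$. By Hölder's inequality, $\mathcal A^c$ contributes $O(e^{-cn}\lambda_j)$.

**Refined bias bound.** Let $u\lambda_j>1$. Let $P_s$ be the spectral projector of $H$ on $[0,s]$, and put $\Phi(s)=\|P_se_j\|_{H+\ell I}^2$. On $\mathcal A$, (9) gives
$$\|Re_j\|_\Sigma^2\lesssim\int_0^\infty2ue^{-2us}\Phi(s)\,ds.\tag{10}$$

Fix $\theta\in[1/u,\lambda_j)$. Put $J=\{k:\lambda_k>\theta\}\subset\mathcal I$, $A=H_{JJ}$ and $P=P_{\theta/32}$. The event $\mathcal A_\theta=\{A\succeq\Sigma_{JJ}/16\}$ contains $\mathcal A$ and depends only on $Z_J$. For $v$ supported on $J$,
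$$HA^{-1}v=v+\varphi(v),\qquad\varphi(v)=Z_{J^c}^\top Z_JA^{-1}v/n,$$
where $\varphi(v)$ is supported on $J^c$. On $\mathcal A_\theta$ we have $\|PH\|\,\|A^{-1}\|\le1/2$. Iterating the identity gives
$$Pe_j=-\sum_{l\ge0}(PH)^lP\,\varphi(A^{-l}e_j).$$

Write $S_1,S_2$ for $S_1(\theta),S_2(\theta)$. Then $\ell\le S_1$, and
$$\mathbb EZ_{J^c}Z_{J^c}^\top=nS_1I,\qquad\mathbb E(Z_{J^c}Z_{J^c}^\top)^2=\big(n^2S_1^2+n(n+1)S_2\big)I.$$
Consequently, on $\mathcal A_\theta$,
$$\mathbb E\big[\|\varphi(A^{-l}e_j)\|_{H+\ell I}^2\,\big|\,Z_J\big]\le2(S_1^2+S_2)(A^{-2l-1})_{jj}\le\frac{32(S_1^2+S_2)}{\lambda_j}\Big(\frac{16}\theta\Big)^{2l}.$$
Cauchy–Schwarz over the at most $n/16$ eigenvalues in $(1/u,\theta]$ gives $S_1^2\le2\ell^2+S_2$. Summing the series by Minkowski's inequality,
$$\mathbb E[\mathbf 1_{\mathcal A}\Phi(\theta/32)]\lesssim\frac{\ell^2+S_2(\theta)}{\lambda_j}.$$

In (10), use this with $\theta=\max\{32s,1/u\}$ when $s<\lambda_j/32$. For larger $s$, use $\mathbb E\Phi(s)\le\lambda_j+\ell\le26\lambda_j$. After integration, each $\lambda_k^2$ with $\lambda_k<\lambda_j$ has weight $O(e^{-u\lambda_k/16})$. This is the stated bound. ∎

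### Step 3: Proof of Theorem 4

Fix $T$, and let $\mathcal J=\{j:\rho_j\le c_0\}$. If $\mathcal J$ is empty, Theorem 1 gives $\mathcal E(x^T)\ge c_0^2\|x^*\|_\Sigma^2=c_0^2\,\mathcal E(x_{\rm GD}(0))$, and we are done.

Otherwise $V\ge9/16$. Put
$$u_0=\max_{j\in\mathcal J}\frac{\log(1/\rho_j)}{\lambda_j},\qquad u=32u_0.$$
Theorem 2 gives $D(u)\le32^2D(u_0)\lesssim V$. If $n\le n_0$, $V>n$ or $D(u)>n/16$, then $\mathcal E(x^T)\ge\sigma^2V/n\gtrsim\sigma^2$. So assume that none of these holds.

By the choice of $u_0$,
$$e^{-u\lambda_k/16}\le\rho_k^2/c_0^2\qquad\text{for all }k.\tag{11}$$
For $j\in\mathcal J$ we have $u\lambda_j>1$, and Lemma 3 gives
$$\ell^2\le2S_2(1/u)+4\lambda_j^2\rho_j^2.\tag{12}$$
At the maximizing $j$, $\lambda_j\rho_j=\lambda_je^{-u_0\lambda_j}\le12/u$. Also $S_2(1/u)\le1/(16u^2)$. Hence $u\ell\le25$, and Theorem 3 applies.

By Theorems 1 and 3, $\mathcal V^{\rm GD}\lesssim\mathcal V$, and $B_j^{\rm GD}\lesssim\lambda_j\lesssim B_j$ for $j\notin\mathcal J$. For $j\in\mathcal J$, (11) and (12) give
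$$B_j^{\rm GD}\lesssim\lambda_j\rho_j^2+\frac1{n\lambda_j}\sum_{\lambda_k<\lambda_j}\lambda_k^2\rho_k^2+e^{-cn}\lambda_j.$$
Split the sum in two:

- If $\rho_k\ge2\rho_j$, then $\rho_k/\lambda_j\le2(\rho_k-\rho_j)/(\lambda_j-\lambda_k)$. These terms total at most $4B_j$, by Theorem 1.
- Every other $k$ has $\rho_k<2\rho_j\le1/2$. There are at most $4V\le4n$ such indices, so these terms total at most $16\lambda_j\rho_j^2\le16B_j$.

Therefore
$$\mathcal E(x_{\rm GD}(u))\lesssim\mathcal E(x^T)+e^{-cn}\|x^*\|_\Sigma^2.$$
If $\|x^*\|_\Sigma^2\le e^{cn/2}\sigma^2$, the last term is $\lesssim\sigma^2/n\lesssim\mathcal V$. Rename $c$ and take the infimum over $T$. ∎

## D. Case Study on Server Momentum

### Proof of Lemma 1

Put $\alpha=\eta_g\nu$. Then $p_{-1}=p_0=1$ and
$$p_{t+1}(s)=(1+\beta-\alpha s)p_t(s)-\beta p_{t-1}(s).$$
So $p_T(s)=\det(J_T-\alpha sI)$, where $J_T$ is the $T\times T$ tridiagonal matrix with diagonal $(1,1+\beta,\dots,1+\beta)$ and off-diagonal entries $\sqrt\beta$. Since $p_T(0)=1$, the numbers $\alpha_t$ are $\alpha$ divided by the eigenvalues of $J_T$. By Gershgorin's theorem, these eigenvalues are at least $(1-\sqrt\beta)^2$. This proves the first claim.

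Now let $\alpha>(1-\sqrt\beta)^2$. If $\beta=0$, then $p_1(1)=1-\alpha<0$. If $\beta>0$, the Rayleigh quotient of $J_T$ at the alternating sign vector tends to $(1-\sqrt\beta)^2$. By Sylvester's criterion, there is a first $T$ with $p_T(1)\le0$. If $p_T(1)=0$, then $p_{T+1}(1)=-\beta p_{T-1}(1)<0$. ∎

### Proof of Theorem 5(a)

Fix $T$ with $p_T(1)<0$. For $b\ge0$, let $s_b=\frac{N+b}{N(1+b)}$. The function $p_T(s_b)+b/N$ is negative at $b=0$ and tends to infinity. Choose $b>0$ with
$$p_T(s_b)=-b/N.\tag{13}$$
Take $x^*=e_1$ and $\Sigma=\operatorname{diag}(1,\varepsilon,\dots,\varepsilon)$, where $\varepsilon=mb/(d-1)$ and $d$ is large.

**Gradient descent.** We have $S_1(\varepsilon)=b/N$ and $S_2(\varepsilon)=\varepsilon b/N$. For large $d$, Lemma 3 gives $\rho_1\ge b/(2N+b)$ at every stopping time. Theorem 1 then gives $\mathcal E_{\min}^{\rm GD}\ge b^2/(2N+b)^2$.

**The federated iterate.** Let $q(s)=(1-p_T(s))/s$. As $\kappa\to\infty$, the iterate tends to
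$$Z^\top q(\Omega ZZ^\top)\Omega y,\qquad\Omega=\frac1N\operatorname{blockdiag}\big((Z_iZ_i^\top)^{-1}\big).$$
Next let $d\to\infty$ with $n$ fixed. Then $ZZ^\top\to z_1z_1^\top+mbI$ in probability.

Let $Z'$ collect the last $d-1$ columns. For every $\kappa$,
$$\|x^T\|\le\max_{[0,1]}|q|\cdot\big(1+\|\xi\|\,\|Z'^+\|\big).$$
By (8), the risks conditional on $Z$ are uniformly integrable, so both limits pass through the expectation. The last $d-1$ coordinates contribute at most $\varepsilon\,\mathbb E\|x^T\|^2\to0$.

It remains to treat the first coordinate. In the limit, both $\Omega$ and $ZZ^\top$ preserve the span of the $N$ client blocks of $z_1$. Let $v_i$ be the norm of the $i$-th block divided by $\sqrt m$. In the basis of normalized blocks, the first coordinate equals $g(v)^\top(v+\xi'/\sqrt m)$, where
$$g(v)^\top=v^\top q\big(\Omega_v(vv^\top+bI)\big)\Omega_v,\qquad\Omega_v=\operatorname{diag}\Big(\frac1{N(v_i^2+b)}\Big).$$
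Given $z_1$, the vector $\xi'$ is centered with identity covariance.

Since $v^\top\Omega_vv\le1$ and $\|\Omega_v\|\le1/(Nb)$, the smooth functions $g(v)$ and $g(v)^\top v$ are bounded. At the all-ones vector, (13) gives
$$g(\mathbf 1)^\top\mathbf 1=\frac{q(s_b)}{1+b}=\frac{N(1-p_T(s_b))}{N+b}=1.$$
Hence $|g(v)^\top v-1|\le C'\|v-\mathbf 1\|$. Moreover, $\mathbb E\|v-\mathbf 1\|^2\le\sum_i\mathbb E(v_i^2-1)^2=2N/m$.

The limiting risk is therefore at most $C'/n$, after enlarging $C'$. Sufficiently large finite $d$, and then $\kappa$, achieve twice this bound. ∎

## E. Case Study on Heterogeneous Clients

We prove Theorem 5(b). Let $k=\lfloor m/4\rfloor$. Coordinate $0$ has variance $\varepsilon$ at every client. Each client also has $k$ private coordinates, with variance $1$ at that client and $0$ elsewhere. All coordinates are independent. Thus $\Sigma=\operatorname{diag}(\varepsilon,I_{Nk}/N)$. Take $x^*=e_0/\sqrt\varepsilon$.

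**Gradient descent.** If $u\le1/(4\varepsilon)$, then $R\succeq I-2uH$ gives $\rho_0\ge1/2$. By Jensen's inequality, coordinate $0$ alone contributes risk at least $1/4$.

Now let $u>1/(4\varepsilon)$. For a private coordinate $l$, let $\delta_l$ be the distance from $z_l$ to the span of the other columns. It is almost surely positive, and its law does not depend on $\varepsilon$. By Schur complementation,
$$R_{ll}\le\Big(\Big(I+\frac H{4\varepsilon}\Big)^{-1}\Big)_{ll}\le\frac1{1+\delta_l^2/(4\varepsilon n)}.$$
Fix $\varepsilon$ so small that the right side has mean at most $1/2$. Since $\mathbb E\|z_l\|^2=m$, inequality (2) gives $\mathbb E\|L_l\|^2\ge1/(4m)$. The $Nk$ private coordinates therefore contribute risk at least $k/(4m)\ge1/32$.

**FedAvg.** As $\kappa\to\infty$, each client returns the least-squares estimator on its $k+1$ active coordinates. This estimator is unbiased. By the inverse Wishart mean formula, its covariance is $\Sigma_i^+/(m-k-2)$, and $m-k-2\ge m/4$. The clients are independent, so dominated convergence gives
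$$\lim_{\kappa\to\infty}\mathcal E(x^1)=\frac1{m-k-2}\Big(\frac1N+\frac k{N^2}\Big)\le\frac4n+\frac1{N^2}.$$
A sufficiently large finite $\kappa$ gives the stated bound. ∎
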